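# The price of locality in Gaussian approximations for Decentralized Federated Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** The trajectory of local SGD can be coupled with a Gaussian recursion to which each of $K$ clients contributes its own noise. We ask how accurate this coupling can be when each client must build that noise from its own data. For $n$ iterations, step sizes of order $t^{-\beta}$ and $K\ge n^{1-\beta}$, we determine the optimal time-uniform $L^2$ error of the centered partial sums, including its constant. It equals $((1-\beta)\sqrt{2v}+o(1))K^{-1/2}\log n$, where $v$ is an explicit functional of the third moments of the gradient noise. Shared randomness does not reduce this constant. Pooling all the data removes the logarithm, whereas access to a bounded number of other clients in general does not.

## 1 Introduction

In Federated Learning (McMahan et al., 2017), many clients train a common model while keeping their data to themselves. A standard algorithm is local SGD (Stich, 2019), which alternates individual gradient steps with averaging over a network. Monitoring such a run, for instance by a CUSUM statistic, calls for a Gaussian approximation of the whole trajectory.

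Bonnerjee, Karmakar and Wu (2025) gave two such approximations. `Aggr-GA` replaces the aggregated gradient noise by a Gaussian sequence, and `Client-GA` makes the replacement at every client. With $p$ moments, their error bound for the partial sums of `Client-GA` is
$$O_{\mathbb P}\big(n^{1-\beta}+(n/K)^{\frac14+\frac1{2p}}(\log n)^{3/2}\big).\tag{1.1}$$
This is weaker than their bound for `Aggr-GA`, and they interpret the difference as a cost of localization.

After averaging over clients, however, the two Gaussian processes have the same law. Any true cost must therefore come from restricting which data may be used to build each client's Gaussian noise. This raises the question studied here: *what is the best time-uniform Gaussian approximation that the clients can construct without looking at each other's data?*

### 1.1 Main Contributions

**(1)** In Section 2 we answer the question with its exact constant, for nonlinear losses, heterogeneous clients and any fixed dimension.

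**Theorem 1.1 (Theorem 2.1, Informal).** *In dimension one, let $A$ be the curvature at the optimum and $W^k$ the gradient noise of client $k$. The smallest time-uniform error of a client-by-client coupling is asymptotically*
$$\frac{1-\beta}{A\sqrt{6\sqrt3\,\pi}}\left(\frac1K\sum_{k=1}^K\Big(\frac{\mathbb E(W^k)^3}{\mathbb E(W^k)^2}\Big)^2\right)^{1/2}\frac{\log n}{\sqrt K}.$$

The lower bound allows unlimited shared randomness. The upper bound needs no density or Cramér condition.

**(2)** Theorem 3.1 shows that pooling the data gives error $O(K^{-1/2})$, and $K^{-1+o(1)}$ in the location model. Locality thus has a real price.

**(3)** Theorem 3.2 shows that, for identically distributed noise, the logarithm survives when each client sees a bounded number of others. On a cycle, seeing $q$ neighbors on each side divides the constant by a factor between $\sqrt{q+1}$ and $\sqrt{4q+1}$.

### 1.2 Notations

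We use $|\cdot|$ for Euclidean and operator norms, and put $\|X\|_p=(\mathbb E|X|^p)^{1/p}$ and $X^\circ=X-\mathbb EX$. The relation $a\lesssim b$ means $a\le Cb$ with $C$ independent of $n$ and $K$. A quantity is $O(n^{-\infty})$ if it is $O(n^{-m})$ for every $m$.

### 1.3 Related Literature

Limit theorems for local SGD were obtained by Li et al. (2022) and Gu and Chen (2024). More recently, Levin et al. (2026) treated Gaussian approximation and the bootstrap for federated linear stochastic approximation, and Li, Lei and Wu (2026) studied the endpoint of a single client. The closest result on whole trajectories is (1.1).

Strong approximation at the logarithmic rate goes back to Komlós, Major and Tusnády (1975, 1976). Ye and Austern (2025) give computable bounds at the cost of another logarithm. For a single sum, the role of the third moment in optimal couplings was determined by Rio (2011); see also Bobkov (2018). We know of no earlier lower bound for strong approximation under a locality constraint.

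Our proofs borrow several ideas:

- Polynomial perturbations of Gaussian vectors come from Davie (2017) and Zhang (2016).
- The dyadic scheme is that of Komlós, Major and Tusnády. Conditioning on unordered data appears in Chatterjee (2012) and Ye and Austern (2025).
- Heat-kernel smoothing of a linearized transport problem is inspired by Ambrosio, Stra and Trevisan (2019).
- The truncated second moment in Proposition 6 follows Berestycki (2017).

## 2 Optimal client-level coupling for local SGD

### 2.1 Preliminaries

Client $k$ observes an i.i.d. stream $\xi^k=(\xi_t^k)_{t\ge1}$, and different streams are independent. Its risk is $F_k(\theta)=\mathbb Ef_k(\theta,\xi^k_1)$, $\theta\in\mathbb R^d$. Let $\theta^\star$ minimize $F=K^{-1}\sum_kF_k$, and put $A=\nabla^2F(\theta^\star)$. Unequal weights $w_k\asymp K^{-1}$ are covered by replacing $f_k$ with $Kw_kf_k$.

Fix $\tau\in\mathbb N$ and step sizes $\eta_t=\eta_0(t+k_0)^{-\beta}$, with $\eta_0,k_0>0$ and $1/2<\beta<1$. Local SGD is the recursion
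$$\theta_t^j=\sum_{k}(C_t)_{jk}\big(\theta_{t-1}^k-\eta_t\nabla f_k(\theta_{t-1}^k,\xi_t^k)\big),\qquad Y_t=\frac1K\sum_k\theta_t^k,$$
where $C_t=\mathbf C$ if $\tau$ divides $t$, and $C_t=I$ otherwise.

**Assumption 2.1.** $\mathbf C$ is a symmetric stochastic matrix with $|\mathbf C-J|\le\rho<1$, where $J=K^{-1}\mathbf 1\mathbf 1^\top$.

Appendix A lists the remaining conditions: strong convexity, smoothness, and nondegenerate noise with all moments.

Put $g_k=\nabla F_k-\nabla f_k$, $W_t^k=g_k(\theta^\star,\xi_t^k)$ and $\Sigma_k=\operatorname{Cov}W_t^k$. A *coupling* is a realization, on the same space as the data, of mutually independent vectors $Z_t^k\sim N(0,\Sigma_k)$, $t\le n$, $k\le K$. The client average of `Client-GA` satisfies
$$Y_t^G=(I-\eta_tA)Y_{t-1}^G+\frac{\eta_t}{K}\sum_kZ_t^k,\qquad Y_0^G=0 .$$
We measure the normalized error by
$$\mathcal E_n=\sqrt K\,\max_{t\le n}\Big|\sum_{s\le t}(Y_s-\mathbb EY_s-Y_s^G)\Big|.$$

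A coupling is **local** if each sequence $Z^k$ is a function of $(\xi^k,R)$, where the random element $R$ is independent of all the data. It has *private seeds* if $R=(R^1,\dots,R^K)$ has independent components and $Z^k$ depends only on $(\xi^k,R^k)$.

### 2.2 The exact constant

Write $A^{-1}W^k=H_kX^k$ with $\operatorname{Cov}X^k=I$. Given a matrix $M\succ0$, rotate this factorization so that
$$M_k:=H_k^\top MH_k=\operatorname{diag}(m_1,\dots,m_d).$$
Let $\kappa=(\kappa_{ijl})$ be the third-moment tensor of $X^k$ in these coordinates. Define
$$V_k(M)=\frac1{12\pi}\sum_{i,j,l}\kappa_{ijl}^2\sqrt{\frac{m_im_jm_l}{m_i+m_j+m_l}},\qquad v=\sup_{M\succ0,\ \operatorname{tr}M=1}\frac1K\sum_kV_k(M).\tag{2.1}$$
Formula (B.4) shows that the choice of rotation is immaterial. The number $v$ is bounded, and it vanishes exactly when every client has zero third moments.

**Theorem 2.1.** *Suppose Assumptions 2.1 and A.1–A.3 hold. As $n\to\infty$, uniformly in $K\ge n^{1-\beta}$,*
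$$\inf_{\text{local couplings}}\|\mathcal E_n\|_2=(c_\star+o(1))\log n,\qquad c_\star=(1-\beta)\sqrt{2v}.$$
*The same formula holds for the infimum over couplings with private seeds.*

The proof is in Appendix B.

**Remark 2.1 (Centering).** Proposition 2 gives $\sum_{s\le n}|\mathbb EY_s-\theta^\star|\lesssim n^{1-\beta}$. Under our assumptions, the first term of (1.1) is therefore needed only for a deterministic drift, which no coupling affects. The second term improves to $K^{-1/2}\log n$. On the other hand, (1.1) is stated for finitely many moments and does not require $K\ge n^{1-\beta}$.

**Remark 2.2 (Heterogeneity creates the price).** Take least squares with $y=b_kx+\sigma_ke$, where $x,e$ are independent standard normal scalars. With $\delta_k=b_k-\theta^\star$, we have $A=1$ and $W^k=\delta_k(x^2-1)+\sigma_kxe$. Hence
$$v=\frac1{12\sqrt3\,\pi K}\sum_k\Big(\frac{8\delta_k^3+6\delta_k\sigma_k^2}{2\delta_k^2+\sigma_k^2}\Big)^2 .$$
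Although the data are Gaussian, $v>0$ unless all clients have the same regression coefficient.

**Remark 2.3 (Bounds in probability).** Suppose that $K\ge n^2$, that $v$ is bounded away from zero, and that the seeds are private. Then every sequence of local couplings satisfies
$$\liminf_n\mathbb P\big(\mathcal E_n\ge(1-\delta)c_\star\log n\big)>0\qquad\text{for each }\delta>0;$$
see Section B.5. In this regime the $L^2$ lower bound is not caused by rare events.

## 3 Couplings with communication

We first drop the locality constraint.

**Theorem 3.1.** *Under the assumptions of Theorem 2.1, there is a coupling with $\|\mathcal E_n\|_2\lesssim1$. In the location model $\nabla f_k(\theta,\xi)=A(\theta-\xi)$, for each $\delta>0$ there is one with $\|\mathcal E_n\|_2\lesssim K^{-1/2+\delta}$.*

When $v$ is bounded away from zero, locality therefore costs a factor of order at least $\log n$. In the location model it costs at least $K^{1/2-o(1)}$.

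Between the two extremes, let client $k$ *see* a set $\mathcal N(k)\ni k$ of clients. A coupling is **$\mathcal N$-local** if $Z^k$ is a function of $(\xi^j,R^j)_{j\in\mathcal N(k)}$, for private seeds $R^j$.

**Theorem 3.2.** *Under the assumptions of Theorem 2.1, suppose that the $W^k$ have a common law. Let $e_n$ be the infimum of $\|\mathcal E_n\|_2/\log n$ over $\mathcal N$-local couplings.*

*(i) Fix $D$. If every client sees at most $D$ clients and is seen by at most $D$, then $e_n\ge c_\star/(2D^4)-o(1)$.*

*(ii) Fix $q\ge 0$. If the clients lie on a cycle and each sees those within distance $q$, then*
$$\frac{c_\star}{\sqrt{4q+1}}-o(1)\le e_n\le\frac{c_\star}{\sqrt{q+1}}+o(1).$$

Both theorems are proved in Appendix C.

**Remark 3.1.** The sets $\mathcal N(k)$ need not be related to $\mathbf C$. Part (i) covers any fixed number of communication rounds on a graph of bounded degree, even if entire data sets are exchanged.

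## 4 Conclusion

The cost of constructing `Client-GA` locally is governed by the skewness of the gradient noise, through the constant (2.1). We have not determined the optimal error for $K\ll n^{1-\beta}$, its order when $v=0$, or the exact constant for overlapping neighborhoods.

## A Technical assumptions

The constants below, as well as $d,\beta,\eta_0,k_0,\tau,\rho$, do not depend on $k$, $K$ or $n$.

**Assumption A.1.** We have $\mu I\preceq\nabla^2F_k\preceq LI$ with $\mu>0$, and $\nabla^2F_k$ is $L$-Lipschitz. The initial points are deterministic, with $|\theta_0^k-\theta^\star|\le L$.

**Assumption A.2.** We have $\mathbb E\nabla f_k(\theta,\xi^k_1)=\nabla F_k(\theta)$ and $\|\nabla f_k(\theta,\xi^k_1)-\nabla f_k(\theta',\xi^k_1)\|_8\le L|\theta-\theta'|$.

**Assumption A.3.** We have $\Sigma_k\succeq\mu I$, and $\|\nabla f_k(\theta^\star,\xi^k_1)\|_p\le L_p$ for every $p<\infty$.

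## B Proof of Theorem 2.1

For a sequence $x$, let $y_0=0$ and $y_t=(I-\eta_tA)y_{t-1}+\eta_tx_t$, and put $\mathsf P_t(x)=\sum_{s\le t}y_s$. Write $\mathcal A_s^t=\prod_{j=s+1}^t(I-\eta_jA)$. Given a coupling, set
$$P_t^k=\mathsf P_t(W^k-Z^k),\qquad P_t=K^{-1/2}\sum_kP_t^k,\qquad\Delta=\big\|\max_{t\le n}|P_t|\big\|_2 .$$
By Proposition 2, $\|\mathcal E_n-\max_t|P_t|\|_2\lesssim1$, so it suffices to study $\Delta$. We write $Z^k_t=AH_k\zeta^k_t$, so that $\zeta^k_t$ is standard Gaussian.

The proof has three parts. Propositions 1–6 are stated and proved in Appendix D.

- Sections B.1 and B.2 construct a quadratic field with logarithmic correlations.
- Section B.3 gives a coupling whose error is essentially this field.
- Section B.4 shows that the error of every local coupling is correlated with this field, which forces a large maximum.

Throughout, $\varepsilon>0$ is small and fixed. Implicit constants may depend on $\varepsilon$, except in $O(\varepsilon)$ and $O(\sqrt\varepsilon)$.

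### B.1 A quadratic field

Fix a client $k$ and a matrix $M\succ0$ of trace one. Constants in this section depend on a lower bound for the eigenvalues of $M$. Write $\kappa[x,y]_i=\sum_{j,l}\kappa_{ijl}x_jy_l$ and $\kappa[x,y,z]=\langle\kappa[x,y],z\rangle$.

Identify a finite sequence $z$ with the function equal to $z_i$ on $(i-1,i]$ and zero elsewhere. Let $p_s$ be the diagonal matrix of the $N(0,2s/m_i)$ densities, and let $T_sz=p_s*z$. Define
$$\Xi_s(x;z)=-\tfrac12M_k^{-1}\big(p_s'*\kappa[T_sz,T_sz]\big)(x),\qquad G_{a,b}(x;z)=\int_{a^2}^{b^2}\Xi_s(x;z)\,ds .$$

Since $\partial_sp_s=M_k^{-1}p_s''$, the $s$-derivative of $\frac16\int\kappa[T_sz,T_sz,T_sz]$ is $-\int\langle z,\partial_x\Xi_s\rangle$. Integrating over $s\in(0,\infty)$ gives
$$\frac16\sum_i\kappa[z_i,z_i,z_i]=\sum_i\big\langle z_i,\ G_{0,\infty}(i;z)-G_{0,\infty}(i-1;z)\big\rangle.\tag{B.1}$$

As a quadratic form in $z(y),z(y')$, the field $\Xi_s(x)$ has kernel $O(s^{-3/2}e^{-c(|x-y|^2+|x-y'|^2)/s})$. A derivative contributes a factor $s^{-1/2}$. The kernel of $G_{a,b}(x)$ and its gradient are therefore respectively
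$$O(w^{-1})\quad\text{and}\quad O(w^{-2}),\qquad w=a+|x-y|+|x-y'|.\tag{B.2}$$

For now take $z$ to be white noise on $\mathbb R$. With $\omega_1=-\omega_2-\omega_3$, put
$$\Lambda_{ijl}=\omega_1^2/m_i+\omega_2^2/m_j+\omega_3^2/m_l .$$
By the Wick and Plancherel formulas, $c(s,s',x)=\operatorname{Cov}(\Xi_s(x),\Xi_{s'}(0))$ has entries
$$c_{ii'}=\frac1{8\pi^2}\sum_{j,l}\frac{\kappa_{ijl}\kappa_{i'jl}}{m_im_{i'}}\iint\omega_1^2e^{-s\Lambda_{ijl}-s'\Lambda_{i'jl}}\cos(\omega_1x)\,d\omega_2d\omega_3 .$$
The exponent is a quadratic form comparable to $(s+s')|\omega|^2$. Hence
$$|c(s,s',x)|\lesssim\frac{e^{-c_0x^2/(s+s')}}{(s+s')^{2}},\qquad|c(s,s',x)-c(s,s',0)|\lesssim\frac{x^2}{(s+s')^{3}}$$
for some $c_0>0$. Also, $c(s,s',0)$ is homogeneous of degree $-2$.

Let $0<a,a'\le b$ and $r=a\vee a'\vee|x|$. In the covariance below, the region $\min(s,s')<r^2$ contributes $O(1)$. On the rest, replacing $x$ by $0$ costs $O(1)$. Therefore
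$$\operatorname{Cov}\big(G_{a,b}(x),G_{a',b}(0)\big)=\mathcal C_k\log_+(b/r)+O(1),\qquad\mathcal C_k=2\int_0^\infty c(1,u,0)\,du.\tag{B.3}$$
For $|x|\ge b$, this covariance is $O(e^{-c_1x^2/b^2})$ for some $c_1>0$.

We use (B.3) for sequences in two ways.

**(a)** For a finite standard Gaussian sequence, $G^\circ_{a,b}$ is a conditional expectation of its white-noise version. Thus (B.3) gives upper bounds, in the matrix order, for the covariances of its values and increments.

**(b)** For $z=(X_t^k)_{t\le n}$, points in $[n/3,2n/3]$, $a,a'\ge1$ and $b\le n^{1-\varepsilon}$, the covariance differs from the white-noise covariance by $O(1/\min(a,a'))$. Indeed, (B.2) gives this bound both for averaging the kernels over unit squares and for the diagonal fourth-cumulant term. Restricting to $[0,n]$ costs $O(n^{-\infty})$.

In both cases each $L^p$ norm of a centered quadratic form is bounded by a constant times the Hilbert–Schmidt norm of its kernel.

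### B.2 Choice of $M$

Let $\oint$ denote integration over the unit circle in $(\omega_2,\omega_3)$. For a positive quadratic form $Q$ on $\mathbb R^2$, we have $\oint Q^{-1}=2\pi/\sqrt{\det Q}$. This identity and polar coordinates give
$$V_k=\frac1{24\pi^2}\oint\langle\kappa,\Lambda^{-1}\kappa\rangle,\qquad(\mathcal C_k)_{ii'}=\frac1{8\pi^2}\sum_{j,l}\oint\frac{\omega_1^2\,\kappa_{ijl}\kappa_{i'jl}}{m_im_{i'}\Lambda_{ijl}\Lambda_{i'jl}},\tag{B.4}$$
where
$$\Lambda=\omega_1^2M_k^{-1}\otimes I\otimes I+\omega_2^2I\otimes M_k^{-1}\otimes I+\omega_3^2I\otimes I\otimes M_k^{-1}.$$

Differentiating $V_k$ in $M_k$ produces three terms. They are equal, because permutations of $(\omega_1,\omega_2,\omega_3)$ preserve area, and hence preserve $\oint$ on functions homogeneous of degree $-2$. Their sum is $\mathcal C_k$. So the gradient of $V=K^{-1}\sum_kV_k$ in $M$ is
$$\mathcal C=K^{-1}\sum_kH_k\mathcal C_kH_k^\top\succeq0 .$$
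In particular $V$ is increasing. It is also homogeneous of degree one.

Choose $M$ to maximize $V(M)+\varepsilon\log\det M$ subject to $M\succ0$ and $\operatorname{tr}M=1$. The Lagrange condition and Euler's identity give $\mathcal C+\varepsilon M^{-1}=(V(M)+\varepsilon d)I$. Comparing also with the competitors $(1-\varepsilon)M'+\varepsilon I/d$, we obtain
$$\mathcal C\preceq(v+\varepsilon d)I,\qquad M\succeq\frac{\varepsilon}{v+\varepsilon d}I,\qquad V(M)\ge(1-\varepsilon)v-\varepsilon d\log(d/\varepsilon).\tag{B.5}$$
We use this $M$ from now on.

### B.3 Upper bound

**Step I: the coupling.** Let $t_j=2^{\lceil(1+\varepsilon)^j\rceil}$, and let $\ell_j$ be the largest power of two not exceeding $t_j^{\beta-\varepsilon}$. For large $j$, the epoch $(t_{j-1},t_j]$ splits into $N_j\le2t_j^{1-\beta+\varepsilon}$ blocks of length $\ell_j$. As $\beta-\varepsilon>1/2$, we have $N_j\le\ell_j^{1-c}$ for some $c>0$. For $t$ in this epoch,
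$$\ell_j\ge t^{\beta-\varepsilon}/2,\qquad\ell_j\eta_t\lesssim t^{-\varepsilon(1-\beta)}.\tag{B.6}$$

Each client proceeds with its own seed.

1. On the bounded initial time interval, it takes $\zeta^k$ independent of its data.
2. In each later epoch, it draws the block sums of $\zeta^k$ given those of $X^k$, according to Proposition 4.
3. In each block, it draws the bridge of $\zeta^k$ by Proposition 3, applied to this one client.

The Gaussian bridges are independent of all the block sums of $X^k$, and hence of those of $\zeta^k$. So $\zeta^k$ is a standard Gaussian sequence, and the coupling is local with private seeds. In these propositions we take $\delta$ small and $p$ large, depending on $\varepsilon$ and $\beta$.

Decompose
$$K^{-1/2}\sum_kH_k\sum_{s\le t}(X_s^k-\zeta_s^k)=\mathfrak e_t+\mathfrak r_t,$$
where $\mathfrak e$ interpolates linearly between block endpoints and $\mathfrak r$ collects the bridge errors.

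**Step II: block endpoints.** There are at most $n^{1-\beta+O(\varepsilon)}$ relevant endpoints, in $O(\log\log n)$ epochs. By the kernel bounds of Section B.1, $G_{0,1}^\circ$ and $G^\circ_{N_j,\infty}$ are bounded in $L^p$. Proposition 4 therefore writes the error of client $k$ at the $i$th endpoint of epoch $j$ as a sum of three centered terms:

- the field $H_kG^\circ_{1,N_j}(i)$;
- a term bounded in $L^p$;
- a term not depending on $i$, with $L^p$ norm $\lesssim\sum_{j'\le j}\sqrt{\log t_{j'}}\lesssim\sqrt{\log t_j}$.

By (a) and (B.5), the covariance of the first term, averaged over clients, is at most $((v+\varepsilon d)\log N_j+O(1))I$. Apply Proposition 5 to the first two terms. The third contributes $O(\sqrt{\log n\log\log n})$. Hence
$$\big\|\max_{t\le n}|\mathfrak e_t|\big\|_2\le\big(\sqrt{2(v+\varepsilon d)}\,(1-\beta+O(\varepsilon))+o(1)\big)\log n.\tag{B.7}$$

By (B.6), for large $t$ the window $[t-t^{\beta+\varepsilon},t]$ meets $O(t^{2\varepsilon})$ blocks and at most two epochs. By (a) and (B.5), increments of $\mathfrak e$ between the endpoints of these blocks have variance $O(\varepsilon)\log n+O(1)$. Proposition 5 gives
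$$\Big\|\max_{t\le n}\ \max_{0\le t-s\le t^{\beta+\varepsilon}}|\mathfrak e_t-\mathfrak e_s|\Big\|_2\le(O(\sqrt\varepsilon)+o(1))\log n.\tag{B.8}$$

**Step III: the SGD recursion.** Put $\gamma=(1-\beta)/2$. Since $\|\mathfrak e_s\|_p+\|\mathfrak r_s\|_p\lesssim s^\delta$, the variable $\max_ss^{-\gamma}(|\mathfrak e_s|+|\mathfrak r_s|)$ is bounded in $L^2$. By Proposition 1,
$$P_t=\sum_{s\le t}\eta_sA\mathcal A_s^t(\mathfrak e_s+\mathfrak r_s)$$
up to an error whose maximum is bounded in $L^2$.

The bridge errors are centered and independent across blocks. By (D.1), the total weight is bounded and each block has weight $O(\ell_j\eta_t)$. The contribution of $\mathfrak r$ thus has $L^p$ norm $\lesssim t^\delta(\ell_j\eta_t)^{1/2}$. By (B.6) this is a negative power of $t$, so its maximum over $t$ is bounded in $L^p$.

The weights sum to $I-\mathcal A_0^t$. Both $\mathcal A_0^t$ and the total weight of $s<t-t^{\beta+\varepsilon}$ are $O(t^{-\infty})$. Hence (B.7) and (B.8) yield
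$$\Delta\le(c_\star+O(\sqrt\varepsilon)+o(1))\log n .$$
Letting $\varepsilon\to0$ proves the upper bound. This argument used only that $K\ge n^c$ for some fixed $c>0$.

### B.4 Lower bound

Take any local coupling. We may assume $\Delta\le\log^2n$. For $j\ne k$, the sequence $X^j$ is independent of $(X^k,\zeta^k)$, and $\zeta^j$ is independent of $\zeta^k$. So $P_t^j$ and $P_t^k$ are uncorrelated, and
$$K^{-1}\sum_k\|P_t^k\|_2^2=\|P_t\|_2^2\le\log^4n.\tag{B.9}$$
Set $a=n^{\beta+\varepsilon}$, $b=n^{1-\varepsilon}$ and $\mathcal I=[n/3,2n/3]$. Let $\mathcal I'$ consist of the integers in $\mathcal I$ at distance at least $n^{1-\varepsilon/2}$ from its ends.

**Step I: summation by parts.** With $y_t=P_t^k-P_{t-1}^k$,
$$X_t^k-\zeta_t^k=H_k^{-1}y_{t-1}+(AH_k)^{-1}(y_t-y_{t-1})/\eta_t .$$
Let $f$ be smooth, possibly random, with $f,f',f''$ of $L^2$ norm $O(n^{-\infty})$ at points outside $[n/4,3n/4]$. Sum by parts once in the first term and twice in the second. Up to $O(n^{-\infty})$,
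$$\int\langle f,X^k-\zeta^k\rangle=-\sum_t\langle f'(t),H_k^{-1}P_t^k\rangle+\sum_tO\Big(|P_t^k|\int_{t-1}^{t+2}\big(n^\beta|f''|+n^{\beta-1}|f'|+n^{\beta-2}|f|\big)\Big).\tag{B.10}$$

Apply this to the columns of $p_s(y-\cdot)$, for $y\in\mathcal I$ and $a^2\le s\le b^2$. The coefficient of $|P_t^k|$ is $O(s^{-1}e^{-c(t-y)^2/s})$, uniformly in $k$. By (B.9) and Minkowski's inequality,
$$K^{-1}\sum_k\|T_s(X^k-\zeta^k)(y)\|_2^2\lesssim s^{-1}\log^4n.\tag{B.11}$$

**Step II: a cubic test function.** Define
$$\Psi_k(z)=\frac16\int_{a^2}^{b^2}\int_{\mathcal I}\kappa[T_sz,T_sz,T_sz](y)\,dy\,ds .$$
The product of the $i$th, $j$th and $l$th entries of $p_s$ has integral $(4\pi s)^{-1}\sqrt{m_im_jm_l/(m_i+m_j+m_l)}$. Averaging these entries over unit intervals causes a relative error $O(s^{-1/2})$. Therefore
$$\mathbb E\Psi_k(X^k)=|\mathcal I|\big(V_k(M)\log(b/a)+o(1)\big),\qquad\mathbb E\Psi_k(\zeta^k)=0.\tag{B.12}$$

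Write $x=T_sX^k(y)$ and $e=T_s(X^k-\zeta^k)(y)$. Expanding the cube gives
$$\Psi_k(X^k)-\Psi_k(\zeta^k)=\int\langle\psi_k,X^k-\zeta^k\rangle+\int_{a^2}^{b^2}\!\!\int_{\mathcal I}\Big(\tfrac16\kappa[e,e,e]-\tfrac12\kappa[x,e,e]\Big)dy\,ds,\tag{B.13}$$
where
$$\psi_k(u)=\frac12\int_{a^2}^{b^2}\int_{\mathcal I}p_s(u-y)\,\kappa[T_sX^k,T_sX^k](y)\,dy\,ds .$$

Every $L^p$ norm of $x$ and $e$ is $O(s^{-1/4})$. Thus $|x|+|e|\le s^{-1/8}$ outside an event of probability $O(n^{-\infty})$. By (B.11), the expectation of the last term of (B.13), averaged over $k$, is $O(na^{-1/4}\log^4n)=o(n)$.

The same moment bounds give
$$\|\psi_k(u)\|_2\lesssim b,\qquad\|\psi_k'(u)\|_2\lesssim\log n,\qquad\|\psi_k''(u)\|_2\lesssim1/a .$$
For $f=\psi_k$, the error in (B.10) therefore also has average expectation $o(n)$.

For $t\in\mathcal I'$ we have $\psi_k'(t)=-M_kG_{a,b}(t;X^k)$ up to $O(n^{-\infty})$ in $L^2$. The other $t$ contribute $O(n^{1-\varepsilon/2}\log^3n)$ in total. Put
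$$\mathbf G_r(t)=K^{-1/2}\sum_kH_kG^\circ_{r,b}(t;X^k).$$
Each $P_t^k$ is centered and independent of $X^j$ for $j\neq k$. Combining (B.10), (B.12) and (B.13), we conclude that
$$\frac1{|\mathcal I'|}\sum_{t\in\mathcal I'}\mathbb E\langle M\mathbf G_a(t),P_t\rangle=V(M)\log(b/a)+o(1).\tag{B.14}$$

**Step III: from correlation to the maximum.** The eigenvalues of $M$ are positive and sum to one. So some unit eigenvector $u$ satisfies
$$\frac1{|\mathcal I'|}\sum_{t\in\mathcal I'}\mathbb E\big[\langle u,\mathbf G_a(t)\rangle\langle u,P_t\rangle\big]\ge V(M)\log(b/a)-o(1).$$
Apply Proposition 6 with $\mathcal X_k=\xi^k$, $\Gamma_{t,r}=\langle u,\mathbf G_r(t)\rangle$ and $\pi_t=\langle u,P_t\rangle$. Its covariance hypothesis follows from (B.3) and (b), with $\sigma^2=u^\top\mathcal Cu\le v+\varepsilon d$. We obtain
$$\Delta\ge\Big(\sqrt{\frac2{v+\varepsilon d}}\;V(M)\,(1-\beta-2\varepsilon)-o(1)\Big)\log n .$$
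By (B.5), the coefficient tends to $c_\star$ as $\varepsilon\to0$, uniformly for bounded $v$. ∎

### B.5 Proof of Remark 2.3

For independent centered variables $U_k$ in a Banach space,
$$\Big\|\sum_kU_k\Big\|_4\lesssim\Big\|\sum_kU_k\Big\|_1+\big\|\max_k|U_k|\big\|_4$$
(Ledoux and Talagrand, 1991, Theorem 6.20). Take $U_k=K^{-1/2}P^k$ with the supremum norm. By Proposition 1 and Doob's inequality in $L^8$, the last term is $O(K^{-3/8}\sqrt n)=o(1)$. Hence $\|\max_t|P_t|\|_4\lesssim\Delta$. The claim follows from the Paley–Zygmund inequality and Proposition 2. ∎

## C Proofs of Section 3

### C.1 Proof of Theorem 3.1

Apply Proposition 3 to all $K$ clients, with a power of two $\ell\in[n^2K,2n^2K]$. Complete the Gaussian bridge with an independent endpoint. For $t\le n$, the mismatch of endpoints contributes $O(n/\sqrt\ell)=O(K^{-1/2})$.

Draw the $Z_t^k$ from their conditional law given their sum over $k$. Taking $p$ large and using Proposition 1 gives $\Delta\lesssim K^{-1/2+\delta}$. Proposition 2 completes the proof. ∎

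### C.2 Proof of Theorem 3.2

**Upper bound in (ii).** Partition the cycle into arcs of $q+1$ clients, with at most one shorter arc. Members of an arc see each other. Apply Section B.3 to the sums of $W^k$ over arcs, divided by $\sqrt{q+1}$. For a full arc, this keeps the covariance and divides $\kappa$ by $\sqrt{q+1}$. Then split each arc's Gaussian sequence among its members, using a seed from that arc.

**Lower bounds.** Now $H_k=H$ and $\Psi_k=\Psi$ are common to all clients. We repeat Steps I and II of Section B.4 for
$$\bar X=K^{-1/2}\sum_kX^k,\qquad\bar\zeta=K^{-1/2}\sum_k\zeta^k .$$
Formula (B.10) holds with $P_t$ in place of $P_t^k$. So $e=T_s(\bar X-\bar\zeta)(y)$ satisfies $\|e\|_2^2\lesssim s^{-1}\log^4n$. The mean in (B.12) acquires a factor $K^{-1/2}$, and we must extract the same factor from both terms of (B.13).

Take the Hoeffding decompositions of $e$ and $x=T_s\bar X(y)$ in the independent variables $(\xi^j,R^j)$. Their components are indexed by the nonempty sets contained in some $\mathcal N(k)$. There are $O(K)$ such sets, and each meets $O(1)$ others. Each component has $L^p$ norm $O(K^{-1/2}s^{-1/4})$.

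A product of three components has mean zero if one of the sets misses the other two. Truncating one factor at $K^{-1/2}s^{-1/8}$, and using orthogonality of the components, gives
$$|\mathbb E\kappa[x,e,e]|+|\mathbb E\kappa[e,e,e]|\lesssim K^{-1/2}\big(s^{-1/8}\|e\|_2^2+O(n^{-\infty})\big).$$

For the linear term, write $i\sim j$ if some client sees both $i$ and $j$. By polarization, $\psi=K^{-1}\sum_{i,j}\psi(X^i,X^j)$. Constants and terms with $i\not\sim j$ are orthogonal to $\bar X-\bar\zeta$. We may therefore replace $\psi$ by $K^{-1/2}\psi^*$, where
$$\psi^*=K^{-1/2}\sum_{i\sim j}\psi^\circ(X^i,X^j).$$
The function $\psi^*$ obeys the same $L^2$ bounds as $\psi_k$. Hence (B.14) holds with
$$\mathbf G_r(t)=K^{-1/2}\sum_{i\sim j}HG^\circ_{r,b}(t;X^i,X^j).$$
Different unordered pairs contribute uncorrelated terms. If the sum is restricted to a symmetric set of $\alpha K$ ordered pairs, its projection on a unit vector has the covariance required by Proposition 6, with $\sigma^2\le\alpha(v+\varepsilon d)$.

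*Part (i).* Say that two unordered pairs, possibly diagonal, conflict if some client sees a member of each. A pair conflicts with fewer than $2D^4$ others. So the pairs split into $2D^4$ classes without conflicts, and one class accounts for at least a fraction $1/(2D^4)$ of (B.14).

The pairs in this class are disjoint, so $\alpha\le1$. Let the $\mathcal X_j$ be their data and seeds, padded with trivial variables to a total of $K$. Let $R$ contain all other data and seeds. Each $P_t^k$ depends on $R$ and at most one $\mathcal X_j$. Step III of Section B.4 now proves (i).

*Part (ii).* Cut the cycle into arcs of length $\asymp\log^4n$, separated by gaps of $2q$ clients. Keep only the pairs lying inside an arc. The discarded part of $\mathbf G_a(t)$ has $L^2$ norm $O(\log^{-3/2}n)$, so (B.14) changes by $o(\log n)$.

Let the $\mathcal X_j$ be the data and seeds of the arcs, and let $R$ be those of the gaps. No client sees two arcs, and $\alpha\le4q+1$. Step III, with $\lambda^2=2/((4q+1)(v+\varepsilon d))$ in Proposition 6, proves (ii). ∎

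## D Auxiliary propositions

We use the following elementary facts. For $c>0$, let $\gamma_{s,t}=\eta_s\exp(-c\sum_{s<j\le t}\eta_j)$. Since $\beta<1$,
$$\sum_{s\le t}\gamma_{s,t}\lesssim1,\qquad\sum_{t\ge s}\gamma_{s,t}\lesssim1,\qquad\gamma_{s,t}\lesssim\eta_t.\tag{D.1}$$
For small $c$ we also have $\eta_s|\mathcal A_s^t|\lesssim\gamma_{s,t}$.

If $\mathbb E[U'\mid U]=0$ and $p\ge2$, then (Ricard and Xu, 2016)
$$\|U+U'\|_p^2\le\|U\|_p^2+(p-1)\|U'\|_p^2.\tag{D.2}$$

The first two propositions reduce local SGD to its noise.

**Proposition 1.** *Let $S_t=\sum_{s\le t}x_s$ and $\gamma=(1-\beta)/2$. Then*
$$|\mathsf P_t(x)|\lesssim\max_{s\le t}|S_s|,\qquad\Big|\mathsf P_t(x)-\sum_{s\le t}\eta_s\mathcal A_s^tS_s\Big|\lesssim\max_{s\le t}s^{-\gamma}|S_s| .$$

**Proposition 2.** *Let $\bar W=K^{-1}\sum_kW^k$. For every $K$, we have $|\mathbb EY_t-\theta^\star|\lesssim\eta_t$ and*
$$K\,\Big\|\max_{t\le n}\Big|\sum_{s\le t}Y_s^\circ-\mathsf P_t(\bar W)\Big|\Big\|_2^2\lesssim1+\frac{n^{1-\beta}}K .$$
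*The left side is zero in the location model.*

The next two construct couplings inside blocks and across blocks.

**Proposition 3.** *Let $K\ge1$, $S_t=K^{-1/2}\sum_k\sum_{s\le t}W_s^k$, $p\ge2$ and $\delta>0$. Let $\ell$ be a power of two. There is a process $\mathfrak b$, independent of $S_\ell$ and distributed as the bridge of the Gaussian walk with the same covariance as $S$, such that*
$$\max_{t\le\ell}\|S_t-(t/\ell)S_\ell-\mathfrak b_t\|_p\lesssim K^{-1/2}(\ell K)^\delta .$$

**Proposition 4.** *Fix $p\ge2$ and $c>0$. Let $B_1,\dots,B_N$ be sums of $X^k$ over consecutive blocks of length $\ell$, where $\ell$ is large and $N\le\ell^{1-c}$. They can be coupled with two vectors $z,z'$, each standard Gaussian in $(\mathbb R^d)^N$, so that*
$$\max_{i\le N}\Big\|\sum_{j\le i}(B_j-\sqrt\ell\,z'_j)-G^\circ_{0,\infty}(i;z)+G^\circ_{0,\infty}(0;z)\Big\|_p\lesssim1 .$$

The last two bound maxima from above and below.

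**Proposition 5.** *Let $K\ge n^c$ and $m\le n^3$. For each $i\le m$, let $U_i^1,\dots,U_i^K$ be independent centered vectors in $\mathbb R^d$. Suppose that $\|U_i^k\|_p\lesssim\log n$ for a sufficiently large $p=p(c)$, and that $K^{-1}\sum_k\operatorname{Cov}U_i^k\preceq\sigma^2I$ with $1\le\sigma^2\lesssim\log n$. Then*
$$\Big\|\max_i\Big|K^{-1/2}\sum_kU_i^k\Big|\Big\|_2\le\sigma\sqrt{2\log m}+o(\log n).$$

**Proposition 6.** *Let $a,b,\mathcal I'$ be as in Section B.4, and let $R,\mathcal X_1,\dots,\mathcal X_m$ be independent, with $m\ge n^c$. For $t\in\mathcal I'$ and $r\in[a,b]$, let $\Gamma_{t,r}=m^{-1/2}\sum_jh_{t,r}^j(\mathcal X_j)$, where each $h^j_{t,r}$ is centered and $\|h_{t,r}^j\|_p\lesssim\log n$ for every fixed $p$. Suppose that, uniformly,*
$$\operatorname{Cov}(\Gamma_{t,r},\Gamma_{t',r'})=\sigma^2\log_+\frac{b}{r\vee r'\vee|t-t'|}+O(1),$$
*and that this covariance is $o(1)$ for $|t-t'|>b\log n$. Let $\pi_t=\pi_t^0(R)+\sum_j\pi_t^j(R,\mathcal X_j)$ be centered, with square-integrable terms. If $\sigma,\lambda\ge0$ are bounded and $\lambda^2\sigma^2\le2$, then*
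$$\frac\lambda{|\mathcal I'|}\sum_{t\in\mathcal I'}\mathbb E[\Gamma_{t,a}\pi_t]\le(1+o(1))\big\|\max_t|\pi_t|\big\|_2 .$$

### D.1 Proofs of the auxiliary results

**Proof of Proposition 1.** Sum the identity $x_s=Ay_{s-1}+(y_s-y_{s-1})/\eta_s$ over $s\le t$. This gives
$$\mathsf P_t=(I-\eta_tA)\mathsf P_{t-1}+\eta_t(S_t+E_t),\qquad E_t=\sum_{s<t}d_sy_s,\qquad d_s=\eta_{s+1}^{-1}-\eta_s^{-1}.$$
Thus $\mathsf P_t=\sum_s\eta_s\mathcal A_s^t(S_s+E_s)$. Since $|d_s|\lesssim s^{\beta-1}$ and $|d_s-d_{s+1}|\lesssim s^{\beta-2}$, summation by parts gives $|E_t|\lesssim\max_{s<t}s^{-\gamma}|\mathsf P_s|$. By (D.1),
$$\max_{s\le t}|\mathsf P_s|\le C\max_{s\le t}|S_s|+C\max_{s<t}s^{-\gamma}|\mathsf P_s| .$$
Terms with $Cs^{-\gamma}\le1/2$ can be absorbed on the left. For the finitely many others, the first claim is immediate. This proves the first claim for all $t$. Inserting it into the bound for $E_t$ proves the second. ∎

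**Proof of Proposition 2.** Put $\nu_t=\eta_t+\sqrt{\eta_t/K}$ and $C_{s,t}=C_s\cdots C_t$.

*Step I: moments.* Expand the eighth power to first order in $\eta_t$. Assumptions A.1 and A.2 give
$$\big\|\theta-\theta'-\eta_t(\nabla f_k(\theta,\xi^k_t)-\nabla f_k(\theta',\xi^k_t))\big\|_8\le e^{-\mu\eta_t+C\eta_t^2}|\theta-\theta'|.\tag{D.3}$$
As $C_t$ is stochastic and $\sum\eta_t^2<\infty$, it follows that $\|\theta_t^k-\theta^\star\|_8\lesssim1$. All stochastic gradients along the run are therefore bounded in $L^8$.

Interpolating between $\ell^2$ and $\ell^\infty$ shows that $C_{s,t}-J$ has norm $O(\rho_1^{t-s})$ on both $\ell^2$ and $\ell^8$, for some $\rho_1<1$. Unrolling the recursion gives
$$K^{-1}\sum_k\mathbb E|\theta_t^k-Y_t|^8\lesssim\eta_t^8 .$$

Consequently $Y_t$ is the sum of $Y_{t-1}-\eta_t\nabla F(Y_{t-1})$, a predictable term of $L^8$ norm $O(\eta_t^2)$, and a martingale difference of $L^8$ norm $O(\eta_t/\sqrt K)$. By (D.2), $u_t=\|Y_t-\theta^\star\|_8^2$ satisfies
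$$u_t\le(1-c\eta_t)u_{t-1}+C(\eta_t^3+\eta_t^2/K)$$
for large $t$. Hence $u_t\lesssim\nu_t^2$, and
$$K^{-1}\sum_k\|\theta_t^k-\theta^\star\|_8^2\lesssim\nu_t^2.\tag{D.4}$$

*Step II: decomposition.* We have
$$Y_t-\theta^\star=(I-\eta_tA)(Y_{t-1}-\theta^\star)+\eta_t(\bar W_t+\mathfrak m_t-r_{t-1}),$$
where
$$\mathfrak m_t=\frac1K\sum_k\big(g_k(\theta_{t-1}^k,\xi_t^k)-W_t^k\big),\qquad r_t=\frac1K\sum_k\big(\nabla F_k(\theta_t^k)-A(\theta_t^k-\theta^\star)\big).$$
Both vanish in the location model.

Let $\tilde A_k=\nabla^2F_k(\theta^\star)-A$. Then $\sum_k\tilde A_k=0$ and $\sum_k\nabla F_k(\theta^\star)=0$. Taylor's formula and Step I give $\mathbb E|r_t|\lesssim\eta_t$, and so $|\mathbb EY_t-\theta^\star|\lesssim\eta_t$.

Note that $\sum_{t\le n}\nu_t^2\lesssim1+n^{1-\beta}/K$. By Proposition 1, it remains to bound the squared $L^2$ norms of the maximal partial sums of $\mathfrak m_t$ and $r_t^\circ$ by $CK^{-1}\sum_{t\le n}\nu_t^2$. For $\mathfrak m_t$, this follows from Doob's inequality and (D.4).

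*Step III: the term $r_t^\circ$.* Replace one observation $\xi_i^k$ by an independent copy. Let $\delta_t^j$ be the resulting change in $\theta_t^j$, and let $r_t^{(i,k)}$ be the new value of $r_t$. By (D.3),
$$\|\delta_t^j\|_8\lesssim\gamma_{i,t}(C_{i,t})_{jk},\qquad t\ge i.\tag{D.5}$$
Write $\operatorname{rms}_k$ for the root mean square over $k$. Multiplication by $C_{i,t}$ does not increase it. By Taylor's formula, (D.4) and (D.5),
$$\operatorname{rms}_k\Big\|K(r_t-r_t^{(i,k)})-\sum_j\tilde A_j\delta_t^j\Big\|_4\lesssim\nu_t\gamma_{i,t}.$$

Let $\partial_s^j$ be the change in the stochastic gradient of client $j$ at step $s$. Then
$$\sum_j\tilde A_j\delta_t^j=-\sum_{s=i}^t\eta_s\sum_j(C_{s,t}\tilde A)_j\,\partial_s^j,\qquad\operatorname{rms}_j|(C_{s,t}\tilde A)_j|\lesssim\rho_1^{t-s}.$$
For $s=i$, only $j=k$ contributes. For $s>i$, use $\|\partial_s^j\|_8\le L\|\delta_{s-1}^j\|_8$ and (D.5). The $\operatorname{rms}_k$ of the $L^4$ norm of this sum is thus bounded by a constant times
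$$\eta_i\rho_1^{t-i}+\sum_{i<s\le t}\eta_s\rho_1^{t-s}\gamma_{i,s-1}\lesssim\eta_t\,\chi_{i,t},\qquad\chi_{i,t}:=\gamma_{i,t}+\rho_1^{(t-i)/2}.$$
Hence $\operatorname{rms}_k\|r_t-r_t^{(i,k)}\|_4\lesssim K^{-1}\nu_t\chi_{i,t}$.

The kernel $\chi$, extended by zero to $t<i$, has bounded row and column sums. Apply (D.2) to the Doob martingale that reveals the observations one at a time, and then apply Schur's test. For every interval $\mathcal T$,
$$\Big\|\sum_{t\in\mathcal T}r_t^\circ\Big\|_4^2\lesssim\frac1K\sum_i\Big(\sum_{t\in\mathcal T}\nu_t\chi_{i,t}\Big)^2\lesssim\frac1K\sum_{t\in\mathcal T}\nu_t^2 .$$
By Móricz (1976, Theorem 1), if the fourth moment of every interval sum is bounded by the square of an additive function of the interval, the maximal partial sum obeys the same bound up to a constant. This completes the proof. ∎

**Proof of Proposition 3.** We use the following form of Zaitsev (1987, Theorem 1.1). For each $x>0$, a sum of independent centered vectors in $\mathbb R^d$, each bounded by $B$, can be coupled with a Gaussian vector of the same covariance so that their distance exceeds $x$ with probability at most $C_de^{-x/(C_dB)}$.

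Let $\Sigma=\operatorname{Cov}S_1$. For a dyadic interval $I$ of length $m\ge2$, let $S_I$ be its increment, and let $D_I$ be the difference of the increments over its two halves. Condition on the unordered pairs $\{W_t^k,W_{t+m/2}^k\}$, for all $k$ and all $t$ in the left half. This determines $S_I$, and makes $D_I$ a sum of the vectors $K^{-1/2}(W_t^k-W_{t+m/2}^k)$ with independent signs.

The largest of these vectors has $L^p$ norm $O(K^{-1/2}(\ell K)^{\delta/2})$. The conditional covariance $\hat\Sigma$ of $D_I$ satisfies $\|\hat\Sigma-m\Sigma\|_p\lesssim\sqrt{m/K}$. Since $\Sigma\succeq\mu I$, it follows that
$$\|\hat\Sigma^{1/2}-(m\Sigma)^{1/2}\|_p\lesssim K^{-1/2}.$$
Apply Zaitsev's theorem conditionally, with $x=B\log^2(\ell K)$, and replace $\hat\Sigma^{1/2}$ by $(m\Sigma)^{1/2}$. The exceptional event has probability $O((\ell K)^{-\infty})$. We obtain $D_I'\sim N(0,m\Sigma)$, independent of $S_I$, with
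$$\|D_I-D_I'\|_p\lesssim K^{-1/2}(\ell K)^{\delta/2}\log^2(\ell K).$$

Now draw each $D_I'$ from its conditional law given $(S_I,D_I)$, using a fresh seed. Given the increments at one dyadic level and all coarser $D'$, the $D_I$ at that level are independent, with laws depending only on the respective $S_I$. By induction, all the $D_I'$ and $S_\ell$ are mutually independent.

Define $\mathfrak b$ by the Haar expansion with coefficients $D_I'$. At each time, this expansion involves at most $\log_2\ell$ coefficients, with weights at most $1/2$. The claim follows. ∎

**Proof of Proposition 4.** Let $h=\ell^{-1/2}$, let $\varphi$ be the standard normal density, and let $m$ be a large integer depending on $p$. Put $Q(z)=\frac16\kappa[z,z]^\circ$, with centering under $\varphi$.

By Bhattacharya and Ranga Rao (1976, Theorem 9.10), there are $c_0>0$ and an Edgeworth density $e_h=\varphi\,(1+\sum_{j\le m}h^jq_j)$ such that
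$$|\mathbb Ee^{\mathrm i\langle u,hB_1\rangle}-\hat e_h(u)|\lesssim h^{m+1}e^{-|u|^2/8},\qquad|u|\le2c_0/h.\tag{D.6}$$
Here $e_h$ has integral one and mean zero, the $q_j$ are polynomials with bounded coefficients, and $q_1=\langle z,Q\rangle-\operatorname{div}Q$.

Cut $e_h$ off smoothly at a radius of order $h^{-1/6}$ and normalize it. The result is a probability density $\tilde e_h$. It differs from $e_h$ by $O(\ell^{-\infty})$ in $L^1$, and so does its Fourier transform. Let $\tilde B_i$ be i.i.d., with $h\tilde B_i$ of density $\tilde e_h$.

*Step I: replacing the block sums.* Let $U_i$ be i.i.d. with a Schwartz density whose Fourier transform is supported in $|u|\le c_0$. Take all these variables independent. Compare
$$h(B_1+U_1,\ \tilde B_2-U_1)\qquad\text{with}\qquad h(\tilde B_1+U_1,\ \tilde B_2-U_1).$$
The difference of their characteristic functions at $(u,u')$ vanishes unless $|u-u'|\le c_0/h$. For $|u|\le2c_0/h$ we use (D.6). Otherwise $|u'|>c_0/h$, where the transform of $\tilde e_h$ has $L^1$ mass $O(\ell^{-\infty})$.

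The two densities therefore differ uniformly by $O(h^{m+1})$. Both laws have mass $O(\ell^{-\infty})$ outside the ball of radius $h^{-1/(2d)}$ in $\mathbb R^{2d}$. Their total variation distance is thus $O(h^m)$.

In the vector
$$(B_1+U_1,\ B_2+U_2-U_1,\ \dots,\ B_N+U_N-U_{N-1},\ \tilde B_{N+1}-U_N),$$
replace $B_N,\dots,B_1$ by $\tilde B_N,\dots,\tilde B_1$, in this order. When $B_j$ is replaced, the vector is a function of $(B_j+U_j,\tilde B_{j+1}-U_j)$ and of variables independent of this pair. The total variation cost is therefore $O(Nh^m)$.

The $U_i$ telescope in partial sums. For large $m$, Hölder's inequality on the exceptional event gives a coupling with
$$\max_i\Big\|\sum_{j\le i}(B_j-\tilde B_j)\Big\|_p\lesssim1 .$$

*Step II: a polynomial of a Gaussian vector.* Following Davie (2017), consider $\Pi(z)=z+\sum_{j\le m}h^jQ_j(z)$, with polynomial $Q_j$ and $Q_1=Q$. In the expansion of
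$$e_h(\Pi(z))\det D\Pi(z)/\varphi(z),$$
the coefficient of $h^j$ is $\operatorname{div}Q_j-\langle z,Q_j\rangle$ plus a polynomial determined by $q_1,\dots,q_j$ and $Q_1,\dots,Q_{j-1}$. For $j=1$ this coefficient vanishes. The Ornstein–Uhlenbeck operator maps onto the polynomials of Gaussian mean zero. We can therefore choose each later $Q_j$ as a gradient that makes the coefficient constant.

On a ball of radius $h^{-\alpha}$, with $\alpha$ small, $\Pi$ is a diffeomorphism close to the identity, and the displayed ratio equals a constant plus $O(h^m)$. Integrating against $\varphi$ shows that this constant is $1+O(h^m)$. Hence the law of $\Pi(z)$ is within $O(h^m)$ of $\tilde e_h$ in total variation. In particular, $\mathbb E\Pi(z)=O(h^{m/2})$.

For independent standard Gaussian $z_j$, the remainders $\sqrt\ell\,\Pi(z_j)-\sqrt\ell z_j-Q(z_j)$ are independent, with $L^p$ norm $O(h)$ and mean $O(h^{m/2-1})$. As $h\sqrt N\le1$, combining with Step I gives a coupling with
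$$\max_i\Big\|\sum_{j\le i}\big(B_j-\sqrt\ell z_j-Q(z_j)\big)\Big\|_p\lesssim1.\tag{D.7}$$

*Step III: a flow preserving Gaussian measure.* Abbreviate $G(i)=G^\circ_{0,\infty}(i;z)$, and define a vector field on $(\mathbb R^d)^N$ by
$$\mathcal V_i(z)=Q(z_i)-G(i)+G(i-1).$$
Write $\mathcal V=\mathcal V^{\rm hom}-\mathbf m$, where $\mathcal V^{\rm hom}$ is homogeneous quadratic with Gaussian mean $\mathbf m$. Identity (B.1) says that $\langle z,\mathcal V^{\rm hom}(z)\rangle=0$. Taking its Laplacian gives
$$\operatorname{div}\mathcal V=-\langle z,\mathbf m\rangle=\langle z,\mathcal V\rangle .$$
The flow $z(r)$ of $\mathcal V$ exists for all times, because $\frac d{dr}|z|^2=-2\langle z,\mathbf m\rangle$. It preserves Gaussian measure, because $\operatorname{div}(\varphi\mathcal V)=0$.

Set $z'=z(h)$. Then
$$\sqrt\ell\,z'=\sqrt\ell\,z+\mathcal V(z)+h^{-1}\int_0^h(h-r)(D\mathcal V\cdot\mathcal V)(z(r))\,dr.\tag{D.8}$$
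The $i$th partial sum of $D\mathcal V\cdot\mathcal V$ is
$$\tfrac13\sum_{j\le i}\kappa[z_j,\mathcal V_j]-DG(i)\cdot\mathcal V+DG(0)\cdot\mathcal V .$$
We bound it under Gaussian measure. It is a cubic polynomial, so all its $L^p$ norms are comparable.

By (B.2), $DG(i)$ has $L^4$ norm $O(\sqrt{\log\ell})$. Both $\mathcal V$ and the Frobenius norm of $D\mathcal V$ have $L^4$ norm $O(\sqrt{N\log\ell})$. The last two terms are therefore $O(\sqrt N\log\ell)$ in $L^2$.

Each coordinate of the first term is $\langle z,u(z)\rangle$, where $u_j$ is a bounded matrix applied to $\mathcal V_j$. Gaussian integration by parts gives
$$\|\langle z,u\rangle-\operatorname{div}u\|_2^2\le\mathbb E|u|^2+\mathbb E|Du|_F^2\lesssim N\log\ell .$$
By (B.2), $\operatorname{div}u$ is a linear form whose $l$th coefficient is $O(\sum_j(1+|j-l|)^{-1})=O(\log\ell)$. So the first term is also $O(\sqrt N\log\ell)$ in $L^2$.

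Each $z(r)$ is standard Gaussian. The partial sums of the remainder in (D.8) thus have $L^p$ norm $O(h\sqrt N\log\ell)=o(1)$. Together with (D.7), this proves the claim. ∎

**Proof of Proposition 5.** Truncate $U_i^k$ at $K^{1/8}$ and recenter it. For large $p$, the discarded normalized sums have second moments $O(n^{-4})$, so their maximum is negligible.

For $0\le\vartheta\le\log n$, each unit projection of a truncated normalized sum has moment generating function at most
$$\exp\big(\vartheta^2\sigma^2/2+O(\vartheta^3K^{-1/8})\big).$$
Use a $1/\log n$-net of the sphere. The number of projections is then at most $m'=m(C\log n)^d$. With $\vartheta=\sqrt{2\log m'}/\sigma$, their maximum exceeds $\sigma\sqrt{2\log m'}+y$ with probability at most $2e^{-\vartheta y}$. Integrating over $y$ gives the result. ∎

**Proof of Proposition 6.** Truncate each $h^j_{t,r}$ at $m^{1/8}$ and recenter it. This changes $\Gamma_{t,r}$ by $O(n^{-\infty})$ in $L^2$. We may also assume $\mathbb E[\pi_t^j\mid R]=0$ for $j\ge1$. Write $\Gamma_t=\Gamma_{t,a}$ and define
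$$L_t=\prod_j\big(1+\lambda m^{-1/2}h_{t,a}^j\big).$$
For large $n$, each factor lies in $[1/2,2]$. So $L_t$ is a probability density, under which $R,\mathcal X_1,\dots,\mathcal X_m$ remain independent.

Under this law and given $R$, the variable $\pi_t$ has mean $\pi_t^0+\lambda\mathbb E[\Gamma_t\pi_t\mid R]$ and variance at most $2\operatorname{Var}(\pi_t\mid R)$. Hence
$$\mathbb E[L_t\pi_t]=\lambda\mathbb E[\Gamma_t\pi_t],\qquad\mathbb E[L_t\pi_t^2]\lesssim\|\pi_t\|_2^2\log n.\tag{D.9}$$

Expand each factor to second order. For bounded $\vartheta$, the cubic errors sum to $O(m^{-1/8})$, and so
$$\log\mathbb E\big[L_tL_{t'}e^{\vartheta\Gamma_{t,r}}\big]\le\lambda^2\operatorname{Cov}(\Gamma_t,\Gamma_{t'})+\lambda\vartheta\operatorname{Cov}(\Gamma_t+\Gamma_{t'},\Gamma_{t,r})+\tfrac{\vartheta^2}2\operatorname{Var}\Gamma_{t,r}+o(1).\tag{D.10}$$
The same bound holds with $L_{t'}$ and $\Gamma_{t'}$ replaced by $1$ and $0$.

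Let $\Omega_t$ be the event that
$$\Gamma_{t,r}\le\lambda\operatorname{Cov}(\Gamma_t,\Gamma_{t,r})+(\log n)^{3/4}\qquad\text{for all }r=2^ia\le b,\ i\ge0 .$$
Chernoff's inequality and (D.10) give $\mathbb E[L_t\mathbf 1_{\Omega_t^c}]\lesssim e^{-c'\sqrt{\log n}}$ for some $c'>0$. By (D.9) and the Cauchy–Schwarz inequality, $\mathbb E[L_t\mathbf 1_{\Omega_t^c}|\pi_t|]=o(1)\|\pi_t\|_2$.

With $\bar L=|\mathcal I'|^{-1}\sum_tL_t\mathbf 1_{\Omega_t}$, it follows that
$$\frac\lambda{|\mathcal I'|}\sum_t\mathbb E[\Gamma_t\pi_t]\le(\|\bar L\|_2+o(1))\big\|\max_t|\pi_t|\big\|_2 .$$
It remains to show that $\mathbb E\bar L^2\le1+o(1)$. We split the pairs $(t,t')$ into three classes.

*Far pairs.* If $|t-t'|>b\log n$, then (D.10) with $\vartheta=0$ gives $\mathbb E[L_tL_{t'}]\le1+o(1)$.

*Intermediate pairs.* If $b<|t-t'|\le b\log n$, it gives $O(1)$. These pairs form a vanishing fraction of all pairs.

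*Near pairs.* If $|t-t'|\le b$, take the largest $r=2^ia\le a\vee|t-t'|$. The constraint at scale $r$ and (D.10) with $\vartheta=-\lambda$ give
$$\mathbb E[L_tL_{t'}\mathbf 1_{\Omega_t}]\le\exp\Big(\tfrac{\lambda^2\sigma^2}2\log\frac br+O\big((\log n)^{3/4}\big)\Big)\le\frac br\,n^{o(1)} .$$
These pairs contribute $(b/n)\,n^{o(1)}=n^{-\varepsilon+o(1)}$ to $\mathbb E\bar L^2$.

Adding the three contributions completes the proof. ∎
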